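# Uniform Saturation in Sparse Semidefinite Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A constraint is uniformly saturated when every solvable linear objective has a minimizer at which the constraint is active. We ask whether this property can be read from the zero pattern of a sparse semidefinite system, regarded as the linear semi-infinite system formed by the inequalities $t'Xt\ge 0$ and finitely many equations. For an arbitrary sparsity graph, $s'Xs\ge 0$ is uniformly saturated for all feasible right-hand sides if and only if the equations involve no entry of those atoms (the pieces of the decomposition by clique separators) which meet the support of $s$. For a single completion problem with a positive definite solution, we characterize the uniformly saturated diagonal constraints. Both results rest on a converse of the clique-sum decomposition: two entries are simultaneously nonzero on some extreme ray of the sparse semidefinite cone if and only if they lie in a common atom.

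**Key Words:** semi-infinite systems, saturation, sparse semidefinite matrices, clique separators, matrix completion.

**AMS subject classification:** 15A39, 15A83, 05C50, 90C22, 90C34.

## 1 Introduction

Let $G$ be a finite simple graph with vertex set $V$. A *position* of $G$ is either an edge $uv$ or a pair $vv$ with $v\in V$. We denote by $\mathcal S(G)$ the space of real symmetric matrices indexed by $V$ which vanish outside the positions of $G$, with the trace inner product, and by $\mathcal P(G)$ the cone of its positive semidefinite members. Given $A_1,\dots,A_r\in\mathcal S(G)$ and $b\in\mathbb R^r$, we study the linear semi-infinite system
$$\sigma(b)=\{t'Xt\ge 0,\ t\in\mathbb R^V\setminus\{0\};\ \ \langle A_k,X\rangle=b_k,\ k=1,\dots,r\}$$
in the unknown $X\in\mathcal S(G)$, where each equation stands for two inequalities. Its solution set is $F(b)$. We fix an index $s\in\mathbb R^V\setminus\{0\}$ and put
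$$H_s:=\{X\in\mathcal S(G)\mid s'Xs=0\},\qquad F^s(b):=F(b)\cap H_s .$$

Following Goberna et al. (2005), $s$ is *uniformly saturated* (US) in a consistent system $\sigma(b)$ if $H_s$ meets every nonempty optimal set of a nonzero linear objective over $F(b)$. When $s$ is a coordinate vector $e_j$, this means that row and column $j$ can be suppressed from every solvable problem without changing its value. Their geometric characterization takes here the following form.

**Proposition 1.1.** *If $F(b)\ne\emptyset$, these three conditions are equivalent:*

- (i) $s$ is US in $\sigma(b)$.
- (ii) All the extreme points of $F(b)$ belong to $H_s$.
- (iii) $F(b)=F^s(b)+F(0)$.

*Proof.* The set $F(b)$ contains no lines, and its recession cone is $F(0)$. For solution sets without lines, (i)$\iff$(ii) is Proposition 3.1 in Goberna et al. (2005). Such a set is the sum of its recession cone and the convex hull of its extreme points (Theorem 18.5 in Rockafellar (1970)), so (ii) implies (iii). Finally, if $X_1\in F^s(b)$ and $X_2\in F(0)$, then $X_1+X_2$ is the midpoint of $X_1$ and $X_1+2X_2$, and can be extreme only if $X_2=0$. $\square$

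**Remark 1.1.** (a) By Proposition 4.1 in Goberna et al. (2005), uniform *strong* saturation requires the solution set to be a halfspace or a subset of $H_s$. Hence, if $|V|\ge2$ and $F(b)$ contains a positive definite matrix, every US index is weakly uniformly saturated in their terminology.

(b) No easy test can be expected for one arbitrary system. When $G$ has no edges, $F(b)$ is any polyhedron in standard form, for instance that of the unit flows between two nodes of a digraph. Its extreme points are the simple directed paths between these nodes, and deciding whether one of them uses a given arc is NP-complete (Fortune et al. (1980)).

Our question is how far uniform saturation is determined by the zero pattern of the data. By Proposition 1.1, it leads to the supports of the extreme rays of $\mathcal P(G)$.

The literature on these rays deals mostly with their ranks. They all have rank one exactly when $G$ is chordal (Agler et al. (1988); the dual statement is due to Grone et al. (1984)), and Laurent (2001) determined the graphs for which the rank is at most two. For cycle completable graphs they are supported on cliques and chordless cycles (Barrett et al. (1996)). Solus et al. (2016) constructed extreme rays from the edges and chordless cycles of graphs without $K_5$ minors. Recently, Laurent et al. (2026) found the algebraic boundary of the dual cone for cycle completable graphs, and Sekiguchi and Tanigawa (2026) proved a clique-sum formula for a related discriminant. For general graphs, the closest result that we know is that $\mathcal P(G)$ decomposes along every clique separator (Helton et al. (1989)). It confines each extreme ray to one atom of $G$, but says nothing about what happens inside an atom.

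We show that, in every graph, any two positions of an atom are simultaneously nonzero on some extreme ray (Proposition 3.1). Cliques and chordless cycles do not provide enough rays for this (Example 3.1). In consequence, clique separators account for all the ways of splitting a positive semidefinite completion problem into two subproblems (Corollary 3.2). Section 4 deduces a combinatorial characterization of the indices which are US for all feasible $b$. Section 5 treats fixed data, for diagonal constraints in completion problems having a positive definite solution.

## 2 Preliminaries

We write $X\succeq0$ ($X\succ0$) when $X$ is positive semidefinite (definite). Matrices indexed by a subset of $V$ are extended by zeros when necessary. The *support* of $X\succeq0$ is $\{v\mid X_{vv}\neq0\}$; the rows outside it vanish. If $X\succeq 0$, $X_{ii}>0$ and $z=Xe_i/\sqrt{X_{ii}}$, then $X-zz'$ is positive semidefinite and its row $i$ vanishes. For $X\succ0$, $R\subset V$ and $U=V\setminus R$, the Schur complement
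$$X^R:=X_{RR}-X_{RU}X_{UU}^{-1}X_{UR}$$
is positive definite, and a symmetric matrix $Y$ indexed by $R$ satisfies $Y\preceq X$ if and only if $Y\preceq X^R$.

The positive definite matrices are dense in $\mathcal P(G)$. The sum of two closed sets of positive semidefinite matrices is closed, since both summands are bounded by their sum.

A generator of an extreme ray of $\mathcal P(G)$ will be called an *extreme matrix*. Each element of $\mathcal P(G)$ is a finite sum of extreme matrices. If $L$ is nonsingular and $L\mathcal S(G)L'=\mathcal S(G)$, as happens when $L$ is diagonal, then $X\mapsto LXL'$ preserves the extreme matrices.

Two positions $p,q$ are *linked* in $G$ if $X_pX_q\neq0$ for some extreme matrix $X$. Thus they are *not* linked exactly when
$$\mathcal P(G)=\{X\in\mathcal P(G)\mid X_p=0\}+\{X\in\mathcal P(G)\mid X_q=0\}.\tag{1}$$

For $Q\subset V$, $G[Q]$ is the induced subgraph and $N(Q)$ is the set of vertices outside $Q$ with a neighbour in $Q$. Cliques may be empty. A set $K$ *separates* $i$ from $j$ if $i$ and $j$ lie in different components of $G-K$ (in particular, $i,j\notin K$). Two vertices are *inseparable* if no clique separates them, which includes the cases of equal and of adjacent vertices.

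An *atom* is a maximal set of pairwise inseparable vertices, and a position *lies in* an atom when its ends do. The atoms are the vertex sets of the maximal induced subgraphs without a separating clique. They can be listed in polynomial time (Tarjan (1985), Leimer (1993)), and all of them are cliques if and only if $G$ is chordal (Dirac (1961)).

The first lemma is the known clique-sum decomposition, and the second is an elementary property of clique separators. We prove both for completeness.

**Lemma 2.1.** *The support of an extreme matrix is contained in an atom.*

*Proof.* Let a clique $K$ separate $i$ from $j$, and let $Q$ be the component of $i$ in $G-K$. Write $X\in\mathcal P(G)$ as the Gram matrix of vectors $g_v$, and let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{g_v\mid v\in Q\}$. Then $X=X_1+X_2$, where $X_1$ and $X_2$ are the Gram matrices of the vectors $g_v-\Pi g_v$ and $\Pi g_v$. Their supports are contained in $V\setminus Q$ and $Q\cup K$, two sets whose intersection is $K$. At a pair of distinct nonadjacent vertices one of the two matrices therefore vanishes, and hence both do. So (1) holds for $p=ii$ and $q=jj$. $\square$

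**Lemma 2.2.** *Let $R$ be the set of vertices inseparable from $j$. For each component $Q$ of $G-R$, the set $N(Q)$ is a clique not containing $j$. Moreover, each vertex of $R$ is inseparable from $j$ in $G[R]$.*

*Proof.* Call a nonempty connected set $Q$ *remote* if $N(Q)$ is a clique and $j\notin Q\cup N(Q)$. The union of the remote sets is $V\setminus R$. Let $Q$ be a maximal one. If the clique $N(Q)$ met a remote set $Q_1$, it would be contained in $Q_1\cup N(Q_1)$. Then $N(Q\cup Q_1)\subset N(Q_1)$, and $Q\cup Q_1$ would be a larger remote set. Hence $N(Q)\subset R$, so the maximal remote sets are the components of $G-R$.

It follows that a path between two vertices of $R$ remains a path when its vertices outside $R$ are skipped. This gives the last assertion. $\square$

## 3 Extreme matrices and atoms

**Proposition 3.1.** *Two positions of a graph are linked if and only if they lie in a common atom.*

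The proof requires three lemmas. The first two adapt graph operations which are customary in completion theory, and the third contains the main argument.

**Lemma 3.1.** *Let $G^*$ be obtained from $G$ by subdividing an edge $uv$ with a new vertex $i$, and let $q\notin\{uu,uv,vv\}$ be a position of $G$. Then $uv$ and $q$ are linked in $G$ if and only if $ii$ and $q$ are linked in $G^*$.*

*Proof.* We transfer (1) in both directions. Notice that $(zz')_q=0$ whenever $z$ is supported on $\{i,u,v\}$.

Assume that $uv$ and $q$ are not linked in $G$, and let $X\in\mathcal P(G^*)$. Put $z=Xe_i/\sqrt{X_{ii}}$, or $z=0$ if $X_{ii}=0$. Then $X-zz'\in\mathcal P(G)$, so $X-zz'=X_1+X_2$ with $X_1,X_2\in\mathcal P(G)$ and $(X_1)_{uv}=(X_2)_q=0$. The matrices $X_1$ and $X-X_1=X_2+zz'$ belong to $\mathcal P(G^*)$ and vanish at $ii$ and $q$, respectively.

Now assume that $ii$ and $q$ are not linked in $G^*$, and let $X\in\mathcal P(G)$. For $z=e_i+e_u-X_{uv}e_v$ we have $X+zz'\in\mathcal P(G^*)$. So $X+zz'=X_1+X_2$ with $X_1,X_2\in\mathcal P(G^*)$ and $(X_1)_{ii}=(X_2)_q=0$. Since $X_2e_i=z$ and $z_i=1$, we get $X_2-zz'\succeq0$. The matrices $X_1$ and $X-X_1=X_2-zz'$ belong to $\mathcal P(G)$ and vanish at $uv$ and $q$, respectively. $\square$

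**Lemma 3.2.** *If $ii$ and $jj$ are not linked in $G$, they are not linked in a graph $\widetilde G$ obtained from $G$ by*

- (a) *deleting some edges incident with $i$, or*
- (b) *contracting an edge with no end in $\{i,j\}$.*

*Proof.* (a) Decompose $X\in\mathcal P(\widetilde G)\subset\mathcal P(G)$ according to (1). Row $i$ of the first summand vanishes, so both summands belong to $\mathcal S(\widetilde G)$.

(b) Let $ux$ be the edge, and call $u$ the merged vertex. Define $L:\mathbb R^V\to\mathbb R^{V\setminus\{x\}}$ by $Le_x=e_u$ and $Le_w=e_w$ for $w\neq x$. The map $X\mapsto LXL'$ sends $\mathcal S(G)$ onto $\mathcal S(\widetilde G)$ and preserves the entries $ii$ and $jj$.

Let $Y\in\mathcal P(\widetilde G)$ be positive definite, with preimage $X_0\in\mathcal S(G)$, and put $z=e_u-e_x$. The quadratic form of $X_0$ is positive definite on the range of $L'$, which is $\{z\}^\perp$. Hence $X=X_0+\lambda zz'\in\mathcal P(G)$ for large $\lambda$, and $LXL'=Y$ because $Lz=0$. The image of a decomposition (1) of $X$ is a decomposition of $Y$. As the right-hand side of (1) is closed, the conclusion extends to all of $\mathcal P(\widetilde G)$. $\square$

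**Lemma 3.3.** *If $i$ and $j$ are inseparable, then $ii$ and $jj$ are linked.*

*Proof.* Take a counterexample $(G,i,j)$ with the fewest vertices and, subject to this, the fewest edges. The vertices $i$ and $j$ are distinct and nonadjacent, since otherwise a matrix of rank one links $ii$ and $jj$.

*Step 1: $i$ has exactly two neighbours, and they are nonadjacent.*

Apply Lemma 2.2 to the graph $G-i$ and the vertex $j$, obtaining a set $R$. Let $w$ be a neighbour of $i$. If $w\in R$, put $Q_w=\emptyset$ and $\pi(w)=\{w\}$. Otherwise, let $Q_w$ be the component of $w$ in $(G-i)-R$, and let $\pi(w)$ be its neighbourhood in $G-i$. In both cases $\pi(w)$ is a clique contained in $R\setminus\{j\}$ which meets every path from $w$ to $j$ in $G-i$.

The union of the sets $\pi(w)$ separates $i$ from $j$, so it is not a clique. Hence there are neighbours $u,v$ of $i$ and distinct nonadjacent vertices $\bar u\in\pi(u)$, $\bar v\in\pi(v)$. Then $\bar u\notin\pi(v)$ and $\bar v\notin\pi(u)$. It follows that the connected sets $Q_u\cup\{\bar u\}$ and $Q_v\cup\{\bar v\}$ are disjoint and no edge joins them. They contain $u$ and $v$, respectively, so $u$ and $v$ are distinct and nonadjacent.

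A clique $K\subset V\setminus\{i,j\}$ misses one of these two sets, say the first. Since $\bar u\in R$, the vertex $\bar u$, and with it $u$, is joined to $j$ in $(G-i)-K$. Thus $i$ and $j$ remain inseparable when all the edges at $i$ other than $iu$ and $iv$ are deleted. By Lemma 3.2(a) and minimality, there are no such edges.

From now on, $\Gamma:=G-\{i,u,v\}$, and $N_u$, $N_v$ denote the sets of neighbours of $u$, $v$ which lie in $\Gamma$.

*Step 2: neither of the sets $N_u$, $N_v$ contains the other.*

Suppose that $N_v\subset N_u$, and let $\widetilde G$ be $G-i$ with the edge $uv$ added. A clique of $\widetilde G$ separating $v$ from $j$ would be a clique of $G$ separating $i$ from $j$. By minimality, there is therefore an extreme matrix $X$ of $\mathcal P(\widetilde G)$ with $X_{vv}X_{jj}\neq0$.

Let $L=I+\lambda e_ue_v'$. Since $N_v\subset N_u$ and $uv$ is an edge of $\widetilde G$, we have $L\mathcal S(\widetilde G)L'=\mathcal S(\widetilde G)$. So $LXL'$ is extreme, and its entries at $uv$ and $jj$ are $X_{uv}+\lambda X_{vv}$ and $X_{jj}$. For suitable $\lambda$ both are nonzero. Lemma 3.1 now shows that $ii$ and $jj$ are linked in $G$, a contradiction. The other inclusion is symmetric.

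*Step 3: the separators produced by contraction.*

Let $x\in N_u\setminus N_v$, $x\neq j$, and contract $ux$. By Lemma 3.2(b) and minimality, some clique of the contracted graph separates $i$ from $j$. Fix one which is minimal under inclusion. It contains the merged vertex, for otherwise it would be a clique of $G$ separating $i$ from $j$. Hence it does not contain $v$, and its other vertices form a clique $K_x$ of $\Gamma$.

Put $S_x:=K_x\cup\{x\}$, and let $W_x$ be the component of $j$ in $\Gamma-S_x$. Then:

- (a) every vertex of $K_x\setminus N_u$ is adjacent to $x$;
- (b) $W_x\cap N_v=\emptyset$;
- (c) for each $k\in K_x$, some path in $\Gamma$ from $N_v$ to $k$ meets $S_x$ only at $k$ (the path may be the single vertex $k$).

Property (a) expresses adjacency to the merged vertex. If (b) failed, a path $i,v,\dots,j$ would avoid the separator. For (c), minimality of the clique gives a path from $i$ to $j$ in the contracted graph which meets it only at $k$. Its second vertex is $v$, and we take the portion from the third vertex to $k$.

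Exchanging $u$ and $v$, we define $K_y$, $S_y$ and $W_y$ for $y\in N_v\setminus N_u$, $y\neq j$. They satisfy (a)–(c) with $N_u$ and $N_v$ exchanged.

The restrictions $x,y\neq j$ are in fact void. If $j\in N_v\setminus N_u$, Step 2 provides some $x\in N_u\setminus N_v$, necessarily different from $j$, and $j\in W_x\cap N_v$ contradicts (b). Symmetrically, $j\notin N_u\setminus N_v$.

*Step 4: comparison of two separators.*

Take any $x\in N_u\setminus N_v$ and $y\in N_v\setminus N_u$. Let $W$ be the component of $j$ in $\Gamma-(S_x\cup S_y)$. As $W\subset W_x\cap W_y$, it misses $N_u\cup N_v$. Its neighbourhood $Z$ in $G$ therefore separates $i$ from $j$ and satisfies
$$Z\subset S_x\cup S_y,\qquad Z\subset S_x\cup W_x,\qquad Z\subset S_y\cup W_y .$$
Since $Z$ is not a clique, it contains distinct nonadjacent vertices $k$ and $l$.

Suppose that both belong to $S_x$. Then one of them is $x$, and the other lies in $N_u$ by (a). Being in $N_u$, both lie outside $W_y$ and differ from $y$. So both belong to the clique $K_y$, which is absurd. In the same way, they do not both belong to $S_y$. We may thus assume that
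$$k\in S_x\cap W_y,\qquad l\in S_y\cap W_x .$$

From $k\in W_y$ we get $k\notin N_u$. Hence $k\in K_x$, and $k$ is adjacent to $x$. The vertex $x$ lies outside $W_y$ and has the neighbour $k$ in $W_y$, so $x\in S_y\setminus\{y\}=K_y$. Since $x\notin N_v$, it is adjacent to $y$ by (a). Symmetrically, $l\in K_y$, $l$ is adjacent to $y$, and $y\in K_x$. As the pair $x,y$ was arbitrary,
$$x\in K_y,\quad y\in K_x,\quad xy\text{ is an edge},\qquad\text{for all }x\in N_u\setminus N_v,\ y\in N_v\setminus N_u.\tag{2}$$

Now keep one such pair $x,y$, together with its vertices $k,l$. Every vertex of $S_x\setminus\{k\}$ is adjacent to $k\in W_y$, so $S_x\subset S_y\cup W_y$. By (c), there is a path in $\Gamma$ from some $w\in N_u$ to $l$ which meets $S_y$ only at $l$. Since $w\notin W_y$, the vertices of this path before $l$ lie outside $S_y\cup W_y$, and hence outside $S_x$. As $l\in W_x$, the whole path lies in $W_x$, and (b) gives $w\in N_u\setminus N_v$. But then $w\in K_y$ by (2), which forces $w=l$.

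We have shown that $l\in N_u\setminus N_v$. Symmetrically, $k\in N_v\setminus N_u$. By (2), $k$ and $l$ are adjacent, a contradiction. $\square$

*Proof of Proposition 3.1.* Linked positions lie in a common atom by Lemma 2.1. Conversely, let $p$ and $q$ lie in a common atom. If both are diagonal, apply Lemma 3.3.

Otherwise, let $p=uv$ be an edge. If $q\in\{uu,uv,vv\}$, use the matrix $(e_u+e_v)(e_u+e_v)'$. If not, subdivide $p$ with a vertex $i$, obtaining $G^*$, and let $w$ be an end of $q$. A clique $K$ of $G^*$ avoiding $i$ and $w$ is a clique of $G$ which misses $u$ or $v$, say $u$. Then $u$ is joined to $w$ in $G-K$, so $i$ is joined to $w$ in $G^*-K$. Thus $ii$ and $q$ lie in a common atom of $G^*$, and by Lemma 3.1 it suffices to link them there. After at most two subdivisions both positions are diagonal. $\square$

**Example 3.1.** For $m\ge2$, consider the layers
$$\{i\},\ \{u_1,v_1\},\ \dots,\ \{u_m,v_m\},\ \{j\},$$
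and join two vertices when they belong to consecutive layers. Every cycle uses both vertices of some layer, and these have the same neighbours. So all the chordless cycles have length four, and none contains both $i$ and $j$.

Let $f_0,\dots,f_m$ be the standard basis of $\mathbb R^{m+1}$, and let $X\in\mathcal P(G)$ be the Gram matrix of
$$g_i=f_0,\qquad g_{u_h}=f_{h-1}+f_h,\qquad g_{v_h}=f_{h-1}-f_h,\qquad g_j=f_m .$$
Any $Y\in\mathcal P(G)$ with $Y\preceq X$ has the form $Y_{vw}=g_v'Mg_w$ with $M$ symmetric. The zeros between nonconsecutive layers force $M$ to be diagonal, and the zeros at $u_hv_h$ force it to be scalar. Hence $X$ is extreme, of rank $m+1$, and links $ii$ and $jj$. Every extreme matrix which links them has full support, because deleting $u_h$ or $v_h$ leaves a cut vertex between $i$ and $j$.

**Corollary 3.1.** *Let $A,B\in\mathcal S(G)$. Some extreme matrix $X$ satisfies $\langle A,X\rangle\langle B,X\rangle\neq0$ if and only if there are positions $p,q$ in a common atom with $A_pB_q\neq0$.*

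*Proof.* Necessity follows from Lemma 2.1. For sufficiency, take an extreme $X$ with $X_pX_q\ne0$ and put $D=\operatorname{diag}(d)$. The polynomial
$$\langle A,DXD\rangle=\sum_{u,v}A_{uv}X_{uv}d_ud_v$$
is nonzero, since different positions give different monomials. The same holds for $B$. Choose $d$ with nonzero coordinates at which neither polynomial vanishes. Then $DXD$ is the required matrix. $\square$

If $G_1$ is a subgraph of $G$, call $C\in\mathcal S(G)$ *completable on $G_1$* when some positive semidefinite matrix agrees with $C$ at the positions of $G_1$.

**Corollary 3.2.** *For two subgraphs $G_1,G_2$ of $G$, not necessarily induced, these conditions are equivalent:*

- (i) $\mathcal P(G)=\mathcal P(G_1)+\mathcal P(G_2)$.
- (ii) Every matrix which is completable on $G_1$ and on $G_2$ is completable on $G$.
- (iii) The subgraph induced by each atom of $G$ is contained in $G_1$ or in $G_2$.

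*Proof.* The matrices completable on a subgraph $G_h$ form a convex cone whose positive polar in $\mathcal S(G)$ is $\mathcal P(G_h)$. This cone is closed, because the diagonal entries on $G_h$ bound a completion. The same applies to $G$ itself. Since the sum in (i) is closed, polarity gives (i)$\iff$(ii).

Condition (i) says that each extreme matrix belongs to $\mathcal P(G_1)$ or to $\mathcal P(G_2)$. This follows from (iii) by Lemma 2.1. If (iii) fails, some atom contains a position missing from $G_1$ and a position missing from $G_2$. An extreme matrix linking them belongs to neither cone. $\square$

**Remark 3.1.** Proposition 3.1 does not extend to three positions, nor Corollary 3.2 to three subgraphs. The graph $K_{2,3}$ is a single atom. A matrix in $\mathcal P(K_{2,3})$ whose support contains the three vertices of degree two has rank at least three. It lies in the relative interior of a face of the semidefinite cone of dimension at least six. Only four entries are required to vanish, so the matrix is not extreme.

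## 4 Uniform saturation for all right-hand sides

**Proposition 4.1.** *For any graph $G$, any $A_1,\dots,A_r\in\mathcal S(G)$ and any $s\neq0$, these conditions are equivalent:*

- (i) $s$ is US in $\sigma(b)$ for every $b$ such that $F(b)\neq\emptyset$.
- (ii) $A_1,\dots,A_r$ vanish at all the positions of every atom which contains a vertex $j$ with $s_j\neq0$.

*Proof.* (ii)$\Rightarrow$(i) Write $X\in F(b)$ as a sum of extreme matrices, and let $X_2$ be the sum of those summands $Y$ for which $s'Ys\ne0$. By Lemma 2.1, each such $Y$ is supported in one of the atoms described in (ii). Hence $X_2\in F(0)$ and $X-X_2\in F^s(b)$. Proposition 1.1 applies.

(i)$\Rightarrow$(ii) Suppose that an atom contains a vertex $j$ with $s_j\neq0$ and a position $p$ with $(A_k)_p\ne0$. Let $B\in\mathcal S(G)$ agree with $ss'$ at the positions of $G$. Corollary 3.1 provides an extreme matrix $X$ with $\langle A_k,X\rangle\neq0$ and $s'Xs=\langle B,X\rangle\neq0$.

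Put $b_h=\langle A_h,X\rangle$ for all $h$. If $X$ is the midpoint of two elements of $F(b)$, both are multiples of $X$, and both equal $X$ because $b_k\neq0$. So $X$ is an extreme point of $F(b)$ outside $H_s$, and $s$ is not US in $\sigma(b)$. $\square$

**Remark 4.1.** The indices satisfying (i) are therefore the nonzero vectors of a coordinate subspace. This subspace depends only on $G$ and on the zero patterns of the matrices $A_k$, and it can be computed in polynomial time from the list of atoms.

**Example 4.1.** Take the graph of Example 3.1 and the single equation $X_{ii}=1$. The extreme matrix constructed there is an extreme point of the solution set, so $e_j$ is not US, however far $j$ is from $i$. Adding any one of the edges $u_hv_h$ creates a clique which separates $i$ from $j$, and $e_j$ becomes US.

## 5 Uniform saturation in completion problems

We now fix the right-hand side and assume that each equation prescribes one entry. Off-diagonal entries prescribed to be zero are represented by nonedges. Thus we are given a set $\Omega$ of positions of $G$ and numbers $b_p\neq0$, $p\in\Omega$, and the solution set is
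$$F=\{X\in\mathcal P(G)\mid X_p=b_p,\ p\in\Omega\}.$$
Throughout this section, *$F$ contains a positive definite matrix and $s=e_j$*. We write $F^s=F\cap H_s$. If $jj\in\Omega$, then $F^s=\emptyset$ and $e_j$ is not US, so we assume that $jj\notin\Omega$.

Let $G_0$ be the graph whose vertices are those $v$ with $vv\notin\Omega$, and whose edges are the edges of $G$ between them which are not in $\Omega$. The recession cone of $F$ is $\mathcal P(G_0)$. Let $R$ be the set of vertices inseparable from $j$ in $G_0$.

**Proposition 5.1.** *Under the assumptions of this section, $e_j$ is US if and only if both of the following hold:*

- (A) $j$ has the same neighbours in $G$ and in $G_0$.
- (B) $X^R\in\mathcal S(G_0[R])$ for every positive definite $X\in F$.

*Proof.* Assume (A) and (B), and let $X\in F$ be positive definite. Then $X^R\in\mathcal P(G_0)$ and $X-X^R\in F$. By (A), row $j$ of $X$ is supported on $R$, so $(X^R)_{jj}=X_{jj}$. Hence $X\in F^s+\mathcal P(G_0)$. This set is closed and the positive definite matrices are dense in $F$, so $e_j$ is US by Proposition 1.1.

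Conversely, let $e_j$ be US. By Proposition 1.1, for each $X\in F$ there is $Y\in\mathcal P(G_0)$ with $Y\preceq X$ and $Y_{jj}=X_{jj}$. Write $Y$ as a sum of extreme matrices of $\mathcal P(G_0)$ and discard those which vanish at $jj$. By Lemma 2.1, we obtain
$$Y\in\mathcal P(G_0[R]),\qquad Y\preceq X,\qquad Y_{jj}=X_{jj}.\tag{3}$$
In particular, $X$ and $Y$ have the same row $j$. A small perturbation of a positive definite element of $F$ is nonzero at every position of $G$, and (A) follows.

To prove (B), let $X\in F$ be positive definite and put $M=X^R$. Consider, among the matrices indexed by $R$, the cone
$$\mathcal K:=\mathcal P(G_0[R])+\{Z\succeq0\mid Z_{jj}=0\}.$$
It is closed and invariant under nonsingular diagonal congruences.

We claim that $\mathcal K$ contains every $Z\succ0$ which agrees with $M$ outside the positions of $G_0[R]$. Indeed, $\widehat X=X+Z-M$ is a positive definite element of $F$ with $\widehat X^R=Z$. The matrix $Y$ which (3) associates with $\widehat X$ satisfies $Y\preceq Z$ and $Z_{jj}\le\widehat X_{jj}=Y_{jj}$. Thus $(Z-Y)_{jj}=0$, and $Z\in\mathcal K$.

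Suppose that $M_{uv}\neq0$ for two distinct vertices $u,v\in R$ which are nonadjacent in $G_0$. Let $\widetilde G$ be $G_0[R]$ with the edge $uv$ added. Take a positive definite $Z\in\mathcal P(\widetilde G)$ with $Z_{uv}\ne0$. Let $D_\varepsilon$ be the diagonal matrix with entries $1$ at $u$, $Z_{uv}/M_{uv}$ at $v$, and $\varepsilon>0$ elsewhere. Define $Z_\varepsilon$ to agree with $Z$ at the positions of $G_0[R]$ and with $D_\varepsilon MD_\varepsilon$ at all the other entries.

Then $Z_\varepsilon\to Z$ as $\varepsilon\to0$. For small $\varepsilon$ the claim applies to $D_\varepsilon^{-1}Z_\varepsilon D_\varepsilon^{-1}$, so $Z_\varepsilon\in\mathcal K$, and therefore $Z\in\mathcal K$. By density, $\mathcal P(\widetilde G)\subset\mathcal K$. This yields (1) in $\widetilde G$ for the positions $uv$ and $jj$, so they are not linked.

On the other hand, $u$ and $v$ are inseparable from $j$ in $G_0[R]$, by Lemma 2.2. They remain so in $\widetilde G$, since a clique of $\widetilde G$ avoiding $u$ or $v$ is a clique of $G_0[R]$. Thus $uv$ and $jj$ lie in a common atom of $\widetilde G$, contradicting Proposition 3.1. $\square$

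Condition (B) is a finite family of identities between rational functions of the unprescribed entries. In two broad cases the criterion reduces to the combinatorial test of Section 4. The first covers the problems in which the whole diagonal is free, and those in which all the prescribed nonzero entries are diagonal.

**Corollary 5.1.** *In addition to the assumptions of this section, suppose that one of the following holds:*

- (a) *no edge in $\Omega$ has an end $v$ with $vv\in\Omega$;*
- (b) *$b$ lies outside a certain proper algebraic subset of $\mathbb R^\Omega$, which depends only on $G$, $\Omega$ and $j$.*

*Then $e_j$ is US if and only if no position of $\Omega$ lies in an atom of $G$ containing $j$.*

*Proof.* Sufficiency follows from Proposition 4.1. For necessity, assume that some position of $\Omega$ lies in an atom containing $j$, and that (A) holds. We show that (B) fails.

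There is a path $v_0,\dots,v_m$ in $G$, with $m\ge1$, whose ends belong to $R$ and are nonadjacent in $G_0$, and whose inner vertices lie outside $R$. Otherwise $G[R]=G_0[R]$, and the neighbourhood of each component of $G-R$ is a clique, which by (A) does not contain $j$. Every atom containing $j$ would then be a subset of $R$, and would contain no position of $\Omega$.

Choose a shortest such path; it is induced in $G$. Let $X_0$ have diagonal entries $b_{vv}$ if $vv\in\Omega$ and $1$ otherwise, the entry $\delta>0$ at each edge of the path, and zeros elsewhere. For small $\delta$ it is positive definite, and
$$(X_0^R)_{v_0v_m}=\pm\delta^m/\Delta\neq0,\tag{4}$$
where $\Delta$ is the determinant of its block on the inner vertices ($\Delta=1$ if $m=1$).

(a) Choose nonzero numbers $d_v$ as follows. If $vv\in\Omega$, put $d_v=1$. At the remaining vertices of the path, choose them successively so that $d_vd_wb_{vw}=\delta$ for each edge $vw\in\Omega$ of the path; the hypothesis makes this possible. At all the other vertices put $d_v=\varepsilon$.

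Let $X_\varepsilon$ have the entries $d_vd_wb_{vw}$ at the positions $vw\in\Omega$, and agree with $X_0$ elsewhere. An edge of $\Omega$ which is not on the path has an end $v$ off the path, and there $d_v=\varepsilon$. Hence $X_\varepsilon\to X_0$. For small $\varepsilon$ and $D=\operatorname{diag}(d)$, the matrix $D^{-1}X_\varepsilon D^{-1}$ is a positive definite element of $F$, and it violates (B) by (4).

(b) With $U=V\setminus R$, the function $\varphi(X)=(\det X_{UU})(X^R)_{v_0v_m}$ is a polynomial on $\mathcal S(G)$, and it is nonzero by (4). Expand it in the entries outside $\Omega$. Some coefficient is a nonzero polynomial $\psi$ in the entries indexed by $\Omega$. If $\psi(b)\neq0$, then $\varphi$ cannot vanish on all the positive definite elements of $F$, since they form a nonempty open set in the unprescribed entries. So (B) fails. $\square$

The exceptional data allowed in (b) do occur.

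**Example 5.1.** Let $G$ be the union of the triangles $\{j,u,v\}$ and $\{u,v,w\}$, and prescribe
$$X_{ww}=X_{uw}=X_{vw}=1,\qquad X_{uv}=\beta\neq0 .$$
Here $G_0$ is the path $u,j,v$, so $R=\{u,j,v\}$ and (A) holds. Moreover, $(X^R)_{uv}=\beta-1$. By Proposition 5.1, $e_j$ is US exactly when $\beta=1$, although the prescribed position $uv$ lies in the atom $\{j,u,v\}$.
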